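# Sparse Approximate Solutions of Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mini-Extragradient methods for a monotone equation $F(x)=0$ extrapolate along one coordinate, but their update step can move all $n$ coordinates. Making both steps coordinatewise raises two questions: (i) how small can $\|F(x)\|_\infty$ be when $x$ differs from the starting point in only $s$ coordinates, and (ii) can an iterative method find such a point without moving many more? Let $F$ be $L$-Lipschitz, with a zero at $\ell_1$-distance $B$ from the starting point. Truncating this zero gives a residual of order $LB/\sqrt s$, which is optimal without monotonicity. We prove that for monotone mappings the optimal order is $LB/s$, with no dependence on the dimension. The proof applies a Borsuk–Ulam theorem to a family of weighted $\ell_1$-regularized equations. As a consequence, the grid $h\mathbb Z^n$ contains a point with residual $O(Lh\log n)$, whereas rounding guarantees only $O(Lh\sqrt n)$. For the second question, we give an extragradient method with random thresholds that attains the optimal trade-off up to logarithmic factors. Finally, we show that nonnegativity constraints add an unavoidable term $l_{\max}B/\sqrt s$, where $l_{\max}$ is the largest componentwise Lipschitz constant.

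## 1. Introduction

Monotone equations describe minimizers of convex functions, saddle points, equilibria of monotone games, and fixed points of nonexpansive maps. The standard solver is the Extragradient (EG) method [11], which changes every variable twice per iteration.

Liu and Xia [12] recently showed that the first of these two steps needs only one coordinate. With $R=\|x^*-x^0\|$, their Greedy Mini-EG method satisfies
$$
\min_{0\le k\le K}\|F(x^k)\|_\infty=O\!\left(\frac{(\sqrt n\,l_{\max}+L)R}{\sqrt K}\right).\tag{1.1}
$$
Its second step is still dense, and they suggest looking for a "Double-Mini" method that is coordinatewise in both steps. After $K$ iterations, such a method has moved only $O(K)$ coordinates. It can therefore succeed only if a sparse modification of $x^0$ has a small residual. To our knowledge, the existence of such points has not been studied for nonlinear monotone mappings.

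Let $B=\|x^*-x^0\|_1$, and suppose that $s$ coordinates may move. Earlier work covers three cases.

(i) *Lipschitz mappings.* Keeping the $s$ largest entries of $x^*-x^0$ gives residual at most $LB/(2\sqrt s)$ [7, Theorem 2.5]. This is the best bound we know of for general monotone mappings.

(ii) *Gradients of convex functions.* Greedy and Frank–Wolfe methods give an objective gap $O(l_{\max}B^2/s)$ [4, 20]. Another $s$ greedy steps turn this into residual $O(l_{\max}B/s)$.

(iii) *Affine mappings.* Discrepancy theory makes rounding errors cancel [13, 21]. Reis and Rothvoss [18] obtain an approximate Carathéodory bound that gives $O(LB\sqrt{\log n}/s)$. Their reduction gives $O(LB/s)$ when combined with the recent proof of the Komlós conjecture [9]. Nonlinear rounding results are known under other hypotheses, for example for Lipschitz games [1] and coverage functions [19].

Neither (ii) nor (iii) extends to a general monotone mapping. There is no objective to decrease. Moreover, a component of $F$ may depend on the Euclidean norm of the rounding error, which no choice of signs can reduce (Section 4.2). This leaves two questions:

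1. What is the best residual that can be guaranteed with $s$ moved coordinates, and is it governed by $L$ or by the componentwise constants?
2. Can an EG-type method attain it while leaving the other coordinates untouched throughout the run?

Our contributions are the following.

- For every monotone $L$-Lipschitz mapping, moving $s$ coordinates suffices for residual $O(LB/s)$ (Theorem 3.5). This is optimal even when all componentwise constants are arbitrarily small. In terms of $R$, the optimal order is $LR\min\{1,\sqrt n/s\}$ for $s<n/4$ (Proposition 4.1).
- Every solvable monotone $L$-Lipschitz equation has a point of $h\mathbb Z^n$ with residual $O(Lh\log(2n))$ (Corollary 3.6).
- We propose Random-Threshold EG. Up to logarithmic factors, $K$ iterations move $K$ coordinates in total, and the last iterate has residual $LB/K$ (Theorem 3.10).
- On the nonnegative orthant, the optimal residual is of order $l_{\max}B/\sqrt s+LB/s$, up to a factor $\sqrt{\log n}$ in the second term (Theorem 3.12 and Section 4).

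Section 2 states the assumptions and two known tools. Section 3 proves the upper bounds, Section 4 gives the matching examples, and Section 5 lists what remains open.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $\ell_2$-, $\ell_1$- and $\ell_\infty$-norms, and $\|x\|_0$ for the number of nonzero entries of $x$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. The standard basis vectors are $e_i$, and $\mathbf 1$ is the all-one vector. Logarithms are natural unless a base is shown.

## 2. Preliminaries

We consider the problem
$$
F(x)=0,\qquad x\in\Omega,\tag{2.1}
$$
where $F:\mathbb R^n\to\mathbb R^n$, and we assume that it has a solution $x^*$. The starting point is $x^0=0$. We take $\Omega=\mathbb R^n$ except in Sections 3.3 and 4.2, where $\Omega=\mathbb R^n_+$. The following assumptions, which are those of [12], are in force throughout.

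**Assumption 2.1.** $F$ is monotone: $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathbb R^n$.

**Assumption 2.2.** $F$ is $L$-Lipschitz with $L>0$: $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

**Assumption 2.3.** There are constants $l_i\in(0,L]$ such that $|F_i(x+te_i)-F_i(x)|\le l_i|t|$ for all $x$, $t$ and $i$. We put $l_{\max}=\max_il_i$.

The first tool is standard [2].

**Lemma 2.4.** *Let $G:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, and let $\psi:\mathbb R^n\to\mathbb R$ be convex. If $G+\partial\psi$ is strongly monotone, then it has exactly one zero $\bar x$, and*
$$
\psi(\bar x)-\psi(y)\le\langle G(\bar x),y-\bar x\rangle\le\langle G(y),y-\bar x\rangle\qquad\text{for all }y.\tag{2.2}
$$

The second is Dold's form of the Borsuk–Ulam theorem [5], [14, Theorem 6.2.6].

**Lemma 2.5.** *Let $r\ge1$, and let $X$ and $Y$ be centrally symmetric finite polytopal complexes that avoid the origin. If $X$ is $(r-1)$-connected and $\dim Y\le r-1$, then there is no continuous odd map from $X$ to $Y$.*

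## 3. Sparse Solutions and Convergence Analysis

### 3.1. Existence of sparse solutions

An $\ell_1$ penalty bounds the max-norm residual, but the penalized solution may be dense. We therefore compare two solutions whose penalty weights are perturbed in opposite directions. At a coordinate that is nonzero in both, the two residuals must differ. If the solutions are close, Lipschitz continuity allows few such coordinates, so one of the two supports is small. Lemma 2.5 provides a perturbation for which the solutions are close.

Counting active coordinates by a Euclidean norm is familiar from the Lasso [3], and repeated reduction of the support follows the partial coloring method [21]. We begin with the penalized equation.

**Lemma 3.1.** *Let $G$ be continuous and $\mu$-strongly monotone, let $G(z)=0$, and let $c\in\mathbb R^n$. For $w\in(0,\infty)^n$, put $\psi_w(x)=\sum_iw_i|x_i-c_i|$, and let $x(w)$ be the zero of $G+\partial\psi_w$. Then:*

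*(a) $|G_i(x(w))|\le w_i$, with equality if $x_i(w)\ne c_i$;*

*(b) $\psi_w(x(w))\le\psi_w(z)$;*

*(c) $x(w)$ is continuous in $w$.*

*Proof.* Part (a) follows from the form of $\partial\psi_w$, and (b) is (2.2) with $y=z$. For (c), let $x=x(w)$ and $x'=x(w')$. Adding the first inequality of (2.2) for these two points gives
$$
\mu\|x-x'\|^2\le\sum_i(w_i-w_i')\big(|x_i'-c_i|-|x_i-c_i|\big)\le\|w-w'\|\,\|x-x'\|.\qquad\square
$$

The next lemma is a variant of Ky Fan's theorem [6]. It is the reason why the dimension $n$ does not enter our bound.

**Lemma 3.2.** *Let $1\le r<m$, and let $f:[-1,1]^m\to\mathbb R^n$ be continuous and odd. There is a point $g$ with at most $r$ coordinates in $(-1,1)$ such that*
$$
\|f(g)\|^2\le\frac{\|f(g)\|_1^2}{r+1}.
$$

*Proof.* The points with at most $r$ coordinates in $(-1,1)$ form the $r$-skeleton $X$ of the cube. Since the cube is contractible, $X$ is $(r-1)$-connected. Define a continuous odd map $T$ on $X$ by
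$$
T_i(g)=\operatorname{sign}(f_i(g))\left(|f_i(g)|-\frac{\|f(g)\|_1}{r+1}\right)_+.
$$
Each $T(g)$ has at most $r$ nonzero entries. If $T$ had no zero, then $T/\|T\|_1$ would map $X$ into $\{v:\|v\|_1=1,\ \|v\|_0\le r\}$. This set is the $(r-1)$-skeleton of the cross-polytope, so Lemma 2.5 would be violated. Hence $T(g)=0$ for some $g\in X$, that is, $\|f(g)\|_\infty\le\|f(g)\|_1/(r+1)$. Now use $\|v\|^2\le\|v\|_\infty\|v\|_1$. $\square$

We can now remove a quarter of a given support. Coordinates outside it are allowed to change, but their changes are charged at a higher rate.

**Lemma 3.3.** *Let $z\in\mathbb R^n$, let $S$ be a set of $m\ge4$ indices, and let $\eta\in(0,1]$. Put $b=\|z_S\|_1$. There is a point $x$ such that*
$$
\|x_S\|_0\le\tfrac34m,\tag{3.1}
$$
$$
\|x_S\|_1+8\|(x-z)_{S^c}\|_1\le(1+\eta)b,\tag{3.2}
$$
$$
\|F(x)-F(z)\|_\infty\le\frac{259Lb}{\eta m}.\tag{3.3}
$$

*Proof.* If $b=0$, take $x=z$. Otherwise, set
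$$
G(x)=F(x)-F(z)+\frac Lm(x-z),\qquad c=z_{S^c},\qquad\sigma=\frac{32Lb}{m},\qquad\lambda=\frac\sigma\eta.
$$
The mapping $G$ is strongly monotone and $2L$-Lipschitz. For $g\in[-1,1]^S$, let $x[g]$ be the point of Lemma 3.1 with weights
$$
w_i=\lambda+\sigma\,\frac{1+g_i}{2}\quad(i\in S),\qquad w_i=8\lambda\quad(i\notin S).
$$

The weights on $S$ lie between $\lambda$ and $(1+\eta)\lambda$, so Lemma 3.1(b) shows that every $x[g]$ satisfies (3.2). In particular, $\|x[g]-c\|_1\le2b$ and $\|x[g]-z\|_1\le3b$. Lemma 3.1(a) then gives
$$
\|F(x[g])-F(z)\|_\infty\le8\lambda+\frac{3Lb}m,
$$
which implies (3.3).

It remains to choose $g$. Apply Lemma 3.2 with $r=\lfloor m/4\rfloor$ to $f(g)=x[g]-x[-g]$, and write $x^\pm=x[\pm g]$ for the resulting $g$. Since $\|f(g)\|_1\le4b$, we have $\|x^+-x^-\|^2\le64b^2/m$. Therefore
$$
\|G(x^+)-G(x^-)\|^2\le\frac{256L^2b^2}{m}=\frac m4\,\sigma^2.\tag{3.4}
$$

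Suppose that $i\in S$, that $|g_i|=1$, and that $x_i^+$ and $x_i^-$ are both nonzero. By Lemma 3.1(a), one of $|G_i(x^+)|$ and $|G_i(x^-)|$ equals $\lambda$ and the other equals $\lambda+\sigma$. By (3.4), there are at most $m/4$ such indices. There are also at most $m/4$ indices with $|g_i|<1$.

Thus the supports of $x_S^+$ and $x_S^-$ share at most $m/2$ indices. Their sizes sum to at most $3m/2$, so one of $x^+$ and $x^-$ satisfies (3.1). $\square$

Iterating this step produces a sparse vector plus a remainder of small $\ell_1$-norm.

**Lemma 3.4.** *Let $z,c\in\mathbb R^n$, put $b=\|z-c\|_1$, and let $s\ge3$ be an integer. There are points $z',c'$ such that*
$$
\|c'-c\|_0\le s,\qquad\|z'-c'\|_1\le\frac b4,\qquad\|F(z')-F(z)\|_\infty\le\frac{C_1Lb}{s},
$$
*where $C_1$ is an absolute constant.*

*Proof.* By translation, assume $c=0$. Start from $z^0=z$ and $S_0=\{1,\dots,n\}$. While $m_j=|S_j|>s$, apply Lemma 3.3 to $z^j$ and $S_j$ with $\eta_j=\frac1{12}\sqrt{s/m_j}$. Call the result $z^{j+1}$, and let $S_{j+1}=\{i\in S_j:z_i^{j+1}\ne0\}$.

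By (3.1), the process stops at some index $J$, and
$$
\sum_{j<J}\sqrt{s/m_j}\le\sum_{i\ge0}(3/4)^{i/2}<8.
$$
Define $P_j=\|z^j_{S_j}\|_1+8\|z^j_{S_j^c}\|_1$, so that $P_0=b$. Since $z^{j+1}$ vanishes on $S_j\setminus S_{j+1}$, inequality (3.2) gives
$$
P_{j+1}=\|z^{j+1}_{S_j}\|_1+8\|z^{j+1}_{S_j^c}\|_1\le(1+\eta_j)P_j.
$$
Hence $P_j\le e^{2/3}b\le2b$ for all $j\le J$.

Take $z'=z^J$ and $c'=z^J_{S_J}$. Then $\|c'\|_0\le s$ and $\|z'-c'\|_1\le P_J/8\le b/4$. By (3.3),
$$
\|F(z')-F(z)\|_\infty\le\sum_{j<J}\frac{518Lb}{\eta_jm_j}=\frac{6216Lb}{s}\sum_{j<J}\sqrt{s/m_j}.
$$
Thus $C_1=5\cdot10^4$ suffices. $\square$

The remainder is four times smaller, so it can be treated with half as many coordinates and half the error. This gives the main result.

**Theorem 3.5.** *There is an absolute constant $C_0$ with the following property. Under Assumptions 2.1 and 2.2, for all $z,c\in\mathbb R^n$ and every integer $s\ge1$, there is a point $x$ with*
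$$
\|x-c\|_0\le s,\qquad\|F(x)-F(z)\|_\infty\le\frac{C_0L\|z-c\|_1}{s}.
$$
*In particular, some $x$ with $\|x\|_0\le s$ satisfies $\|F(x)\|_\infty\le C_0L\|x^*\|_1/s$.*

*Proof.* Put $b=\|z-c\|_1$ and $s_j=\lfloor s/2^{j+1}\rfloor$. Let $J\ge0$ be the first index with $s_J<3$. Starting from $(z^0,c^0)=(z,c)$, apply Lemma 3.4 with budget $s_j$ to obtain $(z^{j+1},c^{j+1})$, for $j=0,\dots,J-1$. Then $\|z^j-c^j\|_1\le4^{-j}b$.

Take $x=c^J$, so that $\|x-c\|_0\le\sum_js_j\le s$. We have $s_j\ge s/2^{j+2}$ for $j<J$, and $2^{-J}<6/s$. Consequently,
$$
\|F(x)-F(z)\|_\infty\le L\|c^J-z^J\|+\sum_{j<J}\frac{C_1L4^{-j}b}{s_j}\le\frac{(6+8C_1)Lb}{s}.\qquad\square
$$

Since $\|x^*\|_1\le\sqrt nR$ and $\|F(0)\|\le LR$, the theorem also gives the bound $C_0LR\min\{1,\sqrt n/s\}$.

Coordinate steps of a fixed length $h$ keep the iterates on a grid. Because the base point $c$ in Theorem 3.5 is arbitrary, the theorem also bounds the best residual on this grid.

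**Corollary 3.6.** *For every $h>0$, there is a point $x\in h\mathbb Z^n$ with*
$$
\|F(x)\|_\infty\le\left(\tfrac32C_0\log_2n+\tfrac12\right)Lh.
$$

*Proof.* Suppose that $z$ has $m\ge2$ coordinates outside $h\mathbb Z$. A nearest grid point $c$ satisfies $\|z-c\|_1\le mh/2$. Apply Theorem 3.5 with $s=\lfloor m/2\rfloor\ge m/3$. The new point has at most $m/2$ coordinates outside $h\mathbb Z$, and $F$ changes by at most $\frac32C_0Lh$ in the max-norm.

Starting from $x^*$, at most $\log_2n$ such steps leave at most one coordinate off the grid. Rounding it changes $F$ by at most $Lh/2$. $\square$

For example, if a nonexpansive map $T$ of Euclidean space has a fixed point, then some integer point $x$ satisfies $\|x-T(x)\|_\infty=O(\log(2n))$.

### 3.2. Random-Threshold EG

The preceding proof starts from $x^*$ and is not an efficient procedure. We now replace its topological choice of weights by a random one, and obtain a method whose whole trajectory is sparse.

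Fix $B>0$ with $B\ge\|x^*\|_1$, a horizon $K\ge9$, and a failure probability $\delta\in(0,\frac12]$. Set
$$
\Lambda=\log\frac{2n}{\delta},\qquad\tau=20B,\qquad\gamma=\frac{4\log K}{K},\qquad q=\frac1{1+\gamma}.
$$
Note that $\Lambda>1$ and $\gamma\le1$. Draw independent exponential variables $E_1,\dots,E_n$ with mean one, once at the start, and define
$$
w_i=\tau\big(2\Lambda-\min\{E_i,\Lambda\}\big),\qquad\omega(x)=\sum_iw_i|x_i|+\tfrac12\|x\|^2,\qquad D=\{x:\|x\|_1\le3B\}.
$$
Let $\mathcal S(\theta)$ be the minimizer of $\omega(x)-\langle\theta,x\rangle$ over $D$. Explicitly,
$$
\mathcal S_i(\theta)=\operatorname{sign}(\theta_i)\,(|\theta_i|-w_i-\nu)_+,\tag{3.5}
$$
where $\nu\ge0$ is the smallest number for which this vector lies in $D$. Starting from $\theta^0=x^0=0$, Random-Threshold EG (RT-EG) performs
$$
\boxed{\begin{aligned}
\vartheta^k&=q\big(\theta^k-F(x^k)/L\big),&y^k&=\mathcal S(\vartheta^k),\\
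\theta^{k+1}&=q\big(\theta^k-F(y^k)/L\big),&x^{k+1}&=\mathcal S(\theta^{k+1}).
\end{aligned}}\tag{3.6}
$$

Scheme (3.6) is a regularized mirror-prox iteration [16]. Its closest relative is the sparse extragradient method of Zhang [23], who combines EG with soft thresholding and observes that the iterates may be sparse. Exponential perturbations are used in online learning [10], and random $\ell_1$ weights in the randomized Lasso [15]. What is new here is a worst-case bound on the number of coordinates that ever move.

The residual bound follows from the usual mirror-prox argument.

**Lemma 3.7.** *For every outcome of $E_1,\dots,E_n$, we have $\|F(x^K)\|_\infty\le180\,\Lambda LB\log K/K$.*

*Proof.* Let $\bar x$ be the zero of $F/L+\gamma\partial\omega$. By (2.2),
$$
\tfrac1L\langle F(y),y-\bar x\rangle+\gamma\big(\omega(y)-\omega(\bar x)\big)\ge0\qquad\text{for all }y.\tag{3.7}
$$
Taking $y=x^*$ gives $\tau\Lambda\|\bar x\|_1\le\omega(\bar x)\le\omega(x^*)\le41\Lambda B^2$. Thus $\bar x\in D$, and
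$$
\|F(\bar x)\|_\infty\le\gamma L(2\tau\Lambda+3B)\le43\gamma\Lambda LB.
$$

Define $V_\theta(z)=\omega(z)-\omega(\mathcal S(\theta))-\langle\theta,z-\mathcal S(\theta)\rangle$. By strong convexity, $V_\theta(z)\ge\frac12\|z-\mathcal S(\theta)\|^2$ for $z\in D$. If $\theta'=q(\theta-g)$ and $x'=\mathcal S(\theta')$, expanding the definition gives
$$
\langle g,x'-z\rangle+\gamma\big(\omega(x')-\omega(z)\big)=V_\theta(z)-V_\theta(x')-(1+\gamma)V_{\theta'}(z).
$$
Apply this identity with $\theta=\theta^k$ to $(g,z)=(F(x^k)/L,x^{k+1})$ and to $(g,z)=(F(y^k)/L,\bar x)$, and add. By (3.7) with $y=y^k$, the left side of the sum is at least
$$
\tfrac1L\langle F(x^k)-F(y^k),y^k-x^{k+1}\rangle\ge-\|x^k-y^k\|\,\|y^k-x^{k+1}\|.
$$
The right side is at most
$$
V_{\theta^k}(\bar x)-(1+\gamma)V_{\theta^{k+1}}(\bar x)-\tfrac12\|x^k-y^k\|^2-\tfrac12\|y^k-x^{k+1}\|^2.
$$
Hence $V_{\theta^{k+1}}(\bar x)\le qV_{\theta^k}(\bar x)$. Since $V_{\theta^0}(\bar x)=\omega(\bar x)$ and $q^K\le e^{-\gamma K/2}=K^{-2}$, we obtain $\|x^K-\bar x\|\le\sqrt{82\Lambda}\,B/K$. The claim follows from $\|F(x^K)\|_\infty\le\|F(\bar x)\|_\infty+L\|x^K-\bar x\|$. $\square$

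Call a coordinate *moved* if it is nonzero in at least one of $y^0,x^1,\dots,y^{K-1},x^K$. To count the moved coordinates, we summarize the trajectory by one vector. A *score vector* is any $u\in\mathbb R^n$ of the form
$$
u_i=\max_{1\le k\le K}\left(\Big|\frac1L\sum_{t<k}q^{k-t}F_i(y^t)\Big|-m_k\right),\tag{3.8}
$$
where $y^0,\dots,y^{K-1}\in D$ and $m_1,\dots,m_K\in\{0,B,2B,\dots,4KB\}$ are arbitrary. The set of score vectors does not depend on $w$.

**Lemma 3.8.** *Every run of RT-EG has a score vector $u$ such that $u_i\le w_i$ for all $i$, and $u_i>w_i-\tau$ for every moved coordinate $i$.*

*Proof.* Let $M(\theta)=\max_i(|\theta_i|-w_i)_+$. The entries of $\mathcal S(\theta)$ have magnitude at most $3B$, so $\nu\ge M(\theta)-3B$ in (3.5). Thus $\mathcal S_i(\theta)\ne0$ implies $|\theta_i|-w_i>M(\theta)-3B$.

The function $M$ is $1$-Lipschitz in the max-norm, and $\|\vartheta^k-\theta^{k+1}\|\le\|x^k-y^k\|\le6B$. Hence, if $y_i^k\ne0$ or $x_i^{k+1}\ne0$, then
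$$
|\theta_i^{k+1}|-w_i>M(\theta^{k+1})-15B.
$$
We have $\theta^k=-\frac1L\sum_{t<k}q^{k-t}F(y^t)$ and $\|F\|\le4LB$ on $D$, so $M(\theta^k)\le4KB$. Take the actual points $y^t$ and $m_k=B\lceil M(\theta^k)/B\rceil$ in (3.8). Then $u_i\le w_i$ for all $i$, and $u_i>w_i-16B$ for every moved $i$. $\square$

The score vector of a run does depend on the thresholds. We handle this dependence with a net, constructed by Maurey's sampling method [17] in multilevel form [8]. Put $J=\lceil\log_2K\rceil$ and $N=K(J+1)$.

**Lemma 3.9.** *There is a set $\mathcal N\subset\mathbb R^n$, independent of $w$, with $|\mathcal N|\le(2n+1)^{6N}$, such that every score vector $u$ satisfies $\|u-v\|^2\le3N\tau^2$ for some $v\in\mathcal N$.*

*Proof.* For $y\in D$ and $0\le j\le J$, let $Q_jy$ be obtained by rounding each coordinate toward zero to a multiple of $h_j=3B2^{-j}$. Then $Q_jy/h_j$ is an integer vector of $\ell_1$-norm at most $2^j$, so $Q_j$ takes at most $(2n+1)^{2^j}$ values on $D$. Both $y-Q_jy$ and, for $j\ge1$, $Q_jy-Q_{j-1}y$ have max-norm at most $h_j$ and $\ell_1$-norm at most $3B$. Their squared Euclidean norms are therefore at most $9B^22^{-j}$.

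Define
$$
\Delta_0(y)=\frac{F(Q_0y)}L,\qquad\Delta_j(y)=\frac{F(Q_jy)-F(Q_{j-1}y)}{L}\quad(j\ge1).
$$
Since $Q_{j-1}Q_j=Q_{j-1}$, the vector $\Delta_j(y)$ is determined by $Q_jy$.

Fix a score vector $u$ with data $(y^t)$ and $(m_k)$. Let $\xi_{t,j}$ be independent Bernoulli variables with means $2^{-j}$. Let $v$ be obtained from (3.8) by replacing $F(y^t)/L$ with
$$
g^t=\sum_{j=0}^J2^j\xi_{t,j}\Delta_j(y^t).
$$
The errors $a^t=g^t-F(y^t)/L$ are independent. Since $\mathbb Eg^t=F(Q_Jy^t)/L$ and $\xi_{t,0}=1$, they satisfy
$$
\|\mathbb Ea^t\|^2\le\frac{9B^2}K,\qquad\mathbb E\|a^t-\mathbb Ea^t\|^2\le\sum_{j=1}^J2^j\|\Delta_j(y^t)\|^2\le9JB^2.
$$

Let $A_i=\max_{k\le K}|\sum_{t<k}a_i^t|$. Apply Doob's $L^2$ inequality to the centered errors and the Cauchy–Schwarz inequality to their means. This gives
$$
\mathbb E\sum_iA_i^2\le8\sum_t\mathbb E\|a^t-\mathbb Ea^t\|^2+2K\sum_t\|\mathbb Ea^t\|^2\le72NB^2.
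$$
The weights $q^{k-t}$ lie in $(0,1]$ and increase with $t$. Summation by parts therefore gives $|\sum_{t<k}q^{k-t}a_i^t|\le2A_i$, and hence $|u_i-v_i|\le2A_i$. Thus
$$
\mathbb E\|u-v\|^2\le288NB^2\le N\tau^2,\qquad\mathbb E\sum_{t,j}2^j\xi_{t,j}=N.
$$
By Markov's inequality, some outcome satisfies both $\|u-v\|^2\le3N\tau^2$ and $\sum_{t,j}2^j\xi_{t,j}\le3N$.

Let $\mathcal N$ consist of all vectors $v$ that arise from some data and some pattern $\xi$ with $\sum_{t,j}2^j\xi_{t,j}\le3N$. Such a vector is determined by the pattern, the points $Q_jy^t$ with $\xi_{t,j}=1$, and the numbers $m_k$. Therefore
$$
|\mathcal N|\le2^N(2n+1)^{3N}(4K+1)^K\le16^N(2n+1)^{3N}\le(2n+1)^{6N}.\qquad\square
$$

We now use the memoryless property of the thresholds. For a fixed vector, the number of thresholds that it nearly reaches is comparable to the number that it clearly exceeds. By Lemma 3.8, the score vector of the run exceeds none.

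**Theorem 3.10.** *Under Assumptions 2.1 and 2.2, the last iterate of RT-EG satisfies*
$$
\|F(x^K)\|_\infty\le180\,\frac{LB}{K}\,\log K\,\log\frac{2n}\delta.
$$
*With probability at least $1-\delta$, at most $C_2K\log K\log(2n/\delta)$ coordinates are moved during the entire run, where $C_2$ is an absolute constant.*

*Proof.* The first claim is Lemma 3.7. For the second, put $\tilde w_i=\tau(2\Lambda-E_i)$. For a fixed $v\in\mathcal N$, define
$$
U(v)=\{i:\tilde w_i<v_i+2\tau\},\qquad W(v)=\{i:\tilde w_i<v_i-\tau\}.
$$
For every real $t$, we have $\Pr(E_i>t+3\mid E_i>t)\ge e^{-3}$. So, conditionally on $U(v)$, its elements belong to $W(v)$ independently, each with probability at least $e^{-3}$. Since $e^{-3}(1-e^{-1})>1/32$,
$$
\mathbb E\exp\big(|U(v)|/32-|W(v)|\big)\le1.
$$
By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
$$
|U(v)|\le32\left(|W(v)|+\log\frac{2|\mathcal N|}{\delta}\right)\qquad\text{for all }v\in\mathcal N.\tag{3.9}
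$$
Also, $w=\tilde w$ with probability at least $1-ne^{-\Lambda}=1-\delta/2$. Suppose that both events occur.

Take $u$ from Lemma 3.8 and a corresponding $v$ from Lemma 3.9. The set $I=\{i:|u_i-v_i|>\tau\}$ has at most $3N$ elements. For $i\notin I$ we have $w_i\ge u_i\ge v_i-\tau$, so $W(v)\subseteq I$. If $i\notin I$ is moved, then $w_i<u_i+\tau\le v_i+2\tau$, so $i\in U(v)$. By (3.9), the number of moved coordinates is at most
$$
99N+192N\log(2n+1)+32\log(2/\delta).
$$
Since $N=O(K\log K)$, this proves the claim. $\square$

If $s$ denotes the bound on the number of moved coordinates, the residual is $O(LB\Lambda^2\log^2K/s)$. This is the order in Theorem 3.5 up to logarithmic factors.

**Remark 3.11.** (i) Equal thresholds would not suffice. Let $a=\mathbf 1/\sqrt{n-1}\in\mathbb R^{n-1}$, and consider the monotone $L$-Lipschitz mapping
$$
F(p,v)=\tfrac L2\big(\langle a,v\rangle-R,\ v-(R+p)a\big),
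$$
which vanishes at $(0,Ra)$. With equal $w_i$, symmetry makes all entries of $v$ equal at every iterate. A residual below $LR/2$ then requires all $n-1$ of them to move. RT-EG reaches such a residual after moving $O(\sqrt n\operatorname{polylog}n)$ coordinates, for fixed $\delta$.

(ii) The gain is in the number of moved coordinates, not in the number of evaluations. Anchored EG already has residual $O(LR/K)$ with dense iterates [22].

### 3.3. Nonnegative solutions

Lemma 3.3 lets each variable move in whichever direction corrects its own equation. This is no longer possible when $\Omega=\mathbb R^n_+$. In this case we round $x^*$ at random and test the result against the one-coordinate probes $x^*\pm te_i$. As in the analysis of Mini-EG [12], such probes bring in the componentwise constants.

**Theorem 3.12.** *Let Assumptions 2.1–2.3 hold, let $x^*\ge0$, and put $B=\|x^*\|_1$. For every integer $s\ge1$, there is a point $x\ge0$ with $\|x\|_0\le s$ and*
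$$
\|F(x)\|_\infty\le\frac{8\,l_{\max}B}{\sqrt s}+\frac{LB\sqrt{8\log(8n)}}{s}.
$$

*Proof.* Assume $B>0$, and set $h=4B/s$ and $t=4B/\sqrt s$. If $x_j^*\ge h$, let $x_j=x_j^*$. Otherwise, let $x_j=h$ with probability $x_j^*/h$ and $x_j=0$ with the remaining probability, independently for each $j$. Put $\xi=x-x^*$. Then $\mathbb E\xi_j=0$, $\mathbb E\xi_j^2\le hx_j^*$, and $\mathbb E\|x\|_0\le B/h=s/4$.

The variable $\langle F(x),\xi\rangle$ is nonnegative by monotonicity. Since $x-\xi_je_j$ is independent of $\xi_j$,
$$
\mathbb E\langle F(x),\xi\rangle=\sum_j\mathbb E\big[(F_j(x)-F_j(x-\xi_je_j))\,\xi_j\big]\le l_{\max}hB.
$$
By Markov's inequality, each of the two bounds
$$
\|x\|_0\le s,\qquad\langle F(x),\xi\rangle\le4l_{\max}hB=l_{\max}t^2\tag{3.10}
$$
fails with probability at most $1/4$.

Each of the $2n$ probes $y=x^*\pm te_i$ satisfies $\|F(y)\|\le Lt$, and each $\xi_j$ lies in an interval of length $h$. By Hoeffding's inequality and a union bound, with probability at least $3/4$ all probes satisfy
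$$
-\langle F(y),\xi\rangle\le Lth\sqrt{\log(8n)/2}.\tag{3.11}
$$
Fix an outcome for which (3.10) and (3.11) hold. For $y=x^*\pm te_i$, monotonicity gives $\langle F(x)-F(y),\xi\mp te_i\rangle\ge0$. Since $|F_i(y)|\le l_it$, it follows that
$$
\pm tF_i(x)\le\langle F(x),\xi\rangle+l_it^2-\langle F(y),\xi\rangle\le2l_{\max}t^2+Lth\sqrt{\log(8n)/2}.
$$
Dividing by $t$ proves the claim. $\square$

## 4. Worst-Case Examples

Two families of examples show how sharp these bounds are. Each is extended to higher dimensions by appending zero components that do not interact with the others.

### 4.1. A skew-symmetric system

**Proposition 4.1.** *Let $s\ge1$, $n\ge4s+1$, and $L,B,R>0$. In each of the following cases, there is an affine $L$-Lipschitz mapping $F$ with skew-symmetric linear part and a zero $x^*\ge0$ such that the stated bound holds whenever $\|x\|_0\le s$:*

*(a) $\|x^*\|_1=B$ and $\|F(x)\|_\infty\ge LB/(16s)$;*

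*(b) $\|x^*\|=R$ and $\|F(x)\|_\infty\ge\frac1{16}LR\min\{1,\sqrt n/s\}$.*

*Proof.* Let $d$ be even with $4s\le d\le n-1$. Let $a=\mathbf 1/\sqrt d\in\mathbb R^d$, and let $H$ be the $d\times d$ block-diagonal matrix with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. For $(p,v)\in\mathbb R\times\mathbb R^d$, define
$$
F(p,v)=\tfrac L2\big(\langle a,v\rangle-R,\ H(v-Ra)-pa\big).
$$
The linear part is skew-symmetric with norm at most $L$, and $x^*=(0,Ra)$ is a zero.

Suppose that $\|v\|_0\le s$, and put $\varepsilon=2\|F(p,v)\|_\infty/L$. The vector $z=RHa+pa$ has entries $(p\pm R)/\sqrt d$, and $\|Hv-z\|_\infty\le\varepsilon$. Since $Hv$ has a zero entry, some entry of $z$ has magnitude at most $\varepsilon$. Hence $\|z\|_\infty\le\varepsilon+2R/\sqrt d$, and
$$
\|v\|_\infty=\|Hv\|_\infty\le2\varepsilon+2R/\sqrt d.
$$
The first component of $F$ now gives
$$
R-\varepsilon\le\langle a,v\rangle\le\frac s{\sqrt d}\|v\|_\infty\le\frac{2s\varepsilon}{\sqrt d}+\frac R2.
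$$
Therefore
$$
\|F(p,v)\|_\infty\ge\frac{LR\sqrt d}{4(\sqrt d+2s)}.
$$
For (a), take $d=4s$ and $R=B/\sqrt d$. For (b), take the largest even $d\le n-1$, which satisfies $d\ge n/2$. $\square$

These mappings are monotone and satisfy Assumption 2.3 with arbitrarily small $l_i$. Theorem 3.5 is therefore optimal whatever the value of $l_{\max}$.

Part (b) also limits every Double-Mini method. If $O(1)$ coordinates change per iteration, then reaching residual $\epsilon<LR/16$ takes
$$
\Omega\big(\min\{n,\sqrt n\,LR/\epsilon\}\big)
$$
iterations in the worst case, even with complete knowledge of $F$. In contrast, (1.1) is independent of $n$ when $l_{\max}\le L/\sqrt n$. That feature of Greedy Mini-EG cannot be kept once its update step is made coordinatewise.

### 4.2. A nonlinear system on the orthant

**Proposition 4.2.** *Let $s\ge1$, $n\ge2s+1$, and $l,B>0$. There is a monotone $l$-Lipschitz mapping with a zero $x^*\ge0$, $\|x^*\|_1=B$, such that every $x\ge0$ with $\|x\|_0\le s$ satisfies $\|F(x)\|_\infty\ge lB/(4\sqrt s)$.*

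*Proof.* Let $v^*=\frac B{2s}\mathbf 1\in\mathbb R^{2s}$, and define
$$
F(p,v)=\tfrac l2\big(p+\|v-v^*\|,\ v-v^*\big).
$$
This mapping is $l$-Lipschitz and vanishes at $(0,v^*)$. For two points $x=(p,v)$ and $x'=(p',v')$,
$$
\langle F(x)-F(x'),x-x'\rangle\ge\tfrac l2\big(|p-p'|^2-|p-p'|\,\|v-v'\|+\|v-v'\|^2\big)\ge0.
$$
If $\|v\|_0\le s$, then $\|v-v^*\|\ge B/(2\sqrt s)$. If also $p\ge0$, the first component of $F$ is at least $lB/(4\sqrt s)$. $\square$

Take $l=l_{\max}$ and combine this with Proposition 4.1(a). For $n\ge4s+1$, the worst-case residual on the orthant is $\Omega(l_{\max}B/\sqrt s+LB/s)$. Thus Theorem 3.12 is sharp up to an absolute constant when $s\ge\kappa^2\log(8n)$, where $\kappa=L/l_{\max}$ is the coupling factor of [12].

A similar example shows that monotonicity is needed in Section 3.1. Consider the $L$-Lipschitz mapping $F(x)=L\|x-x^*\|e_1$. If $x^*=v^*$, every point with at most $s$ nonzero entries has residual at least $LB/(2\sqrt s)$. If $x^*=\frac h2\mathbf 1\in\mathbb R^n$, every point of $h\mathbb Z^n$ has residual at least $Lh\sqrt n/2$.

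## 5. Conclusion and Future Work

For unconstrained monotone Lipschitz equations, the best max-norm residual that can be guaranteed by moving $s<n/4$ coordinates is $\Theta(LB/s)$. Nonlinear monotone mappings thus obey the same law as affine ones, and RT-EG attains it up to logarithmic factors. The componentwise constants do not affect this law, but they determine the leading term for large $s$ under nonnegativity constraints.

**Future work.** RT-EG uses $L$, $B$ and full evaluations of $F$, and it may revise many previously moved coordinates in one step. We do not know whether the same rate is possible when each step changes only one coordinate. We also do not know whether the logarithmic factors in Corollary 3.6, Theorem 3.10 and Theorem 3.12 are necessary. For affine mappings, the factor in Corollary 3.6 can be removed by [9, 13], so removing it in general would give a nonlinear counterpart of the Komlós bound. The absolute constants above have not been optimized.
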